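\documentclass{elsart}
\usepackage{amsmath,amssymb}

\newcommand{\vi}{{\sf V}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\QQ}{{\mathcal Q}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\AAA}{{\mathcal A}}
\newcommand{\adim}{\mathop{\rm adim}}
\newcommand{\sink}{\mathop{\rm sink}}

\begin{document}
\begin{frontmatter}

\title{Violator Spaces: The Price of Determinism and of Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} showed that Clarkson's randomized algorithms solve a violator space with $n$ constraints and dimension $\delta$ using $O(\delta n+\delta^{O(\delta)})$ violation tests on sets of at most $\delta$ constraints. We prove that this bound has no deterministic counterpart: for large $\delta$ and \emph{every} $n>2\delta$, a deterministic algorithm needs $2^{\Omega(\delta^{1/4})}n$ such tests. Even if any subproblem with fewer than half of the constraints can be solved by one oracle call, $2^{\Omega(\delta^{1/4})}$ calls are necessary, whereas $O(\delta)$ randomized calls suffice for $n>36\delta^2$. We also determine how far violator spaces of fixed dimension are from LP-type problems. Every violator space can be refined to a nondegenerate LP-type problem of dimension $O(\delta^2\log n)$. The factor $\log n$ is necessary already for $\delta=2$, and for unique sink orientations of three-dimensional grids.
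\end{abstract}

\begin{keyword}
violator space \sep LP-type problem \sep Clarkson's algorithms \sep derandomization \sep lower bound \sep unique sink orientation
\end{keyword}

\end{frontmatter}

\section{Introduction}

The LP-type problems of Sharir and Welzl \cite{SW} abstract from linear programming the properties that its combinatorial algorithms use. Such a problem assigns a value $w(G)$, from a linearly ordered set, to each subset $G$ of a finite set $H$ of constraints. Values do not decrease when constraints are added. A constraint $h$ \emph{violates} $G$ if $w(G\cup\{h\})>w(G)$, and nested sets of equal value are required to have the same violators. G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} \cite{GMRS} discarded the values and kept only the violators.

\begin{defn}
A \emph{violator space} $(H,\vi)$ consists of a finite set $H$ and a mapping $\vi\colon 2^H\to 2^H$ with two properties:

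\begin{tabular}{ll}
Consistency: & $G\cap\vi(G)=\emptyset$ for every $G\subseteq H$;\\
Locality: & if $F\subseteq G$ and $G\cap\vi(F)=\emptyset$, then $\vi(G)=\vi(F)$.
\end{tabular}

A \emph{basis of $G$} is an inclusion-minimal $B\subseteq G$ with $\vi(B)=\vi(G)$. The \emph{(combinatorial) dimension} is the largest size of a basis of any set. The space is \emph{nondegenerate} if every set has exactly one basis.
\end{defn}

Throughout, $n=|H|$, and to \emph{solve} a violator space means to find a basis of $H$. It is shown in \cite{GMRS} that LP-type problems correspond exactly to the \emph{acyclic} violator spaces, and that unique sink orientations of grids supply cyclic ones. The main algorithmic result there is that Clarkson's algorithms \cite{Clarkson} solve every violator space of dimension $\delta$ with an expected number of
\begin{equation}\label{eq:clarkson}
O\bigl(\delta n+\delta^{O(\delta)}\bigr)
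\end{equation}
\emph{violation tests}. A test asks whether $h\in\vi(G)$, where $|G|\le\delta$.

The strength of (\ref{eq:clarkson}) lies in its additive form. However hard the small subproblems are, each constraint costs only $O(\delta)$ tests. The derandomization of Chazelle and Matou\v{s}ek \cite{CM} loses this feature. It takes time $\delta^{O(\delta)}n$, and it needs additional assumptions on the LP-type problem. Chan's improvement for linear programming \cite{Chan} also has the product form $f(\delta)n$ with a superexponential $f$.

Our main result is that for violator spaces, the additive form is out of reach of every deterministic algorithm. The coefficient of $n$ must be $2^{\Omega(\delta^{1/4})}$. In particular, there is no deterministic bound of the form ${\rm poly}(\delta)\,n+f(\delta)$, whatever the function $f$. The obstacle is not the cost of solving subproblems, since it persists when an oracle solves them.

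The closest lower bounds that we know concern unique sink orientations of cubes, where $n=2\delta$. Schurr and Szab\'o \cite{SchSz} proved an almost quadratic bound for deterministic algorithms. Recently, Balig\'acs, Disser and Mosis \cite{BDM} proved a bound of $\delta^{\Omega(\log\delta)}$ that holds even for randomized algorithms. These results bear on the second term of (\ref{eq:clarkson}). By (\ref{eq:clarkson}) itself, no argument that applies to randomized algorithms can give more than $O(\delta)$ tests per constraint as $n\to\infty$. From \cite{SchSz,BDM} we take the general idea of modifying an instance in the regions that an algorithm has not seen. To delimit these regions we use the weighted majority method of Littlestone and Warmuth \cite{LW}, on a doubling schedule like that of Bentley and Saxe \cite{BS}.

Our second result is structural. A cyclic violator space is not an LP-type problem, but it may become one when some redundant constraints are admitted into its bases. If the dimension stayed bounded in this process, violator spaces of fixed dimension would be LP-type problems in disguise. We show that for every fixed $\delta\ge2$, the dimension required is $\Theta(\log n)$ in the worst case. The analogous question of how much dimension it costs to remove \emph{degeneracy} from an LP-type problem was studied by Matou\v{s}ek and \v{S}kovro\v{n} \cite{MS,Mat}.

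Section \ref{sec:results} states the two theorems. Section \ref{sec:det} proves the lower bound for deterministic algorithms. Section \ref{sec:upper} converts violator spaces into LP-type problems, and Section \ref{sec:cycles} constructs the spaces for which this is expensive.

\section{Definitions and Main Results}\label{sec:results}

\subsection{Subproblem oracles.}
Some limit on the size of the queried sets is necessary. Without one, $n$ tests solve any violator space: go through the constraints, and delete each one that does not violate the set of the other remaining ones. We allow any limit below $n/2$, together with a very generous oracle.

\begin{defn}
An \emph{$m$-call} specifies a set $G\subseteq H$ with $|G|\le m$. The oracle returns $\vi(F)\subseteq H$ for every $F\subseteq G$.
\end{defn}

Thus one call reveals all bases of $G$ and of its subsets, with all their violators in $H$. Algorithms know $H$ and an upper bound $\delta$ on the dimension, and only calls are counted.

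\begin{thm}\label{thm:det}
Let $L\ge1$, $\delta$, $m$ and $n$ be integers with $6L^4+1\le\delta\le m<n/2$. Every deterministic algorithm that solves all nondegenerate violator spaces with $n$ constraints and dimension at most $\delta$ by means of $m$-calls makes, on some such space, at least
\[
2^L\,\frac{n}{4m}
\]
calls.
\end{thm}

The two extreme values of $m$ give the following statements. For the first, note that one $\delta$-call answers a violation test.

\begin{cor}\label{cor:det}
For all sufficiently large $\delta$ and all $n>2\delta$, a deterministic algorithm for violator spaces of dimension at most $\delta$ needs
\begin{enumerate}
\item[(i)] $2^{\Omega(\delta^{1/4})}n$ violation tests, and
\item[(ii)] $2^{\Omega(\delta^{1/4})}$ calls, if it may call the oracle on all sets of size less than $n/2$.
\end{enumerate}
The implied constants do not depend on $n$.
\end{cor}

Part (i) should be compared with (\ref{eq:clarkson}). Part (ii) should be compared with Clarkson's first algorithm, which makes an expected number of $O(\delta)$ calls on sets of size at most $3\delta\sqrt n$ \cite[Section 4]{GMRS}. This size is below $n/2$ as soon as $n>36\delta^2$.

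\subsection{Refinements.}
The following notion is modelled on the refinements of \cite{MS}.

\begin{defn}
An LP-type problem on $H$ with violator mapping $\vi'$ \emph{refines} a violator space $(H,\vi)$ if $\vi(G)\subseteq\vi'(G)$ for all $G\subseteq H$. The \emph{acyclic dimension} $\adim(H,\vi)$ is the smallest dimension of an LP-type problem that refines $(H,\vi)$.
\end{defn}

If $B$ is a basis of $G$ in a refinement, then $G\cap\vi(B)\subseteq G\cap\vi'(B)=\emptyset$, and so
\begin{equation}\label{eq:refine}
\vi(B)=\vi(G).
\end{equation}
Hence a solution of the refinement contains a solution of the original space. Refinements always exist, for example $w(G)=|G|$. They are allowed to be degenerate.

\begin{thm}\label{thm:adim}
\begin{enumerate}
\item[(i)] Every violator space of dimension $\delta\ge1$ is refined by a nondegenerate LP-type problem of dimension at most $\lceil 2\delta^2\ln(en/\delta)\rceil$.
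\item[(ii)] For every $L\ge1$, there is a violator space of dimension $2$ with $n=4^L$ constraints and acyclic dimension at least $1+\log_4n$.
\item[(iii)] For every positive multiple $\delta$ of $3$ and every $L\ge1$, there is a unique sink orientation of a $\delta$-dimensional grid with $n=2^L\delta$ elements whose violator space has acyclic dimension at least $\delta+\frac{\delta}{3}\log_2(n/\delta)$.
\end{enumerate}
\end{thm}

Adding constraints that never violate anything does not change the dimension and cannot decrease the acyclic dimension. So for fixed $\delta\ge2$, the largest acyclic dimension of a space with $n$ constraints and dimension at most $\delta$ is $\Theta(\log n)$.

\section{Clarkson's Algorithms Cannot Be Derandomized}\label{sec:det}

In this section we prove Theorem \ref{thm:det}. We fix $L$ and put
\[
\gamma:=\frac1{2L},\qquad k:=6L^3.
\]

\subsection{Preliminaries on Interval Partitions}

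For $B\subseteq T\subseteq H$, the \emph{interval} with \emph{bottom} $B$ and \emph{top} $T$ is $[B,T]:=\{G\colon B\subseteq G\subseteq T\}$. If two intervals intersect, then
\[
[B,T]\cap[B',T']=[B\cup B',\,T\cap T'].
\]
An \emph{interval partition} is a partition of $2^H$ into intervals, called its \emph{cells}. Its \emph{height} is the largest size of the bottom of a cell. The next lemma is due to Brise and G\"artner \cite{BG}; we include the short proof.

\begin{lem}\label{lem:partition}
Given an interval partition of height $d$, put $\vi(G):=H\setminus T$, where $[B,T]$ is the cell containing $G$. Then $(H,\vi)$ is a nondegenerate violator space of dimension $d$.
\end{lem}

\pf Consistency holds because $G\subseteq T$. If $F\in[B,T]$, $F\subseteq G$ and $G\cap\vi(F)=\emptyset$, then $G\in[B,T]$, which gives locality. Every cell contains its own top, so distinct cells have distinct tops. Therefore two sets have the same violators if and only if they lie in the same cell, and the only basis of $G\in[B,T]$ is $B$. \qed

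Our adversary will answer a question about a set by naming its cell, and an algorithm cannot finish before it meets the cell with top $H$. The adversary would like every queried set to be the top of its cell. This is not always possible. Suppose that the sets $X\setminus\{x\}$, $x\in X$, are all tops. Then each $x$ violates $X\setminus\{x\}$ and lies in every basis of $X$, so the dimension is at least $|X|$. The adversary must therefore concede certain sets that are almost contained in many queried sets. The difficulty is to keep concessions from building on one another until $H$ is reached.

\subsection{Covered Sets}

\begin{defn}
Let $\SSS=(S_1,\ldots,S_N)$ be a nonempty list of subsets of $H$. A set $X\subseteq H$ is \emph{$\theta$-covered} by $\SSS$ if there is a probability distribution $\mu$ on $\{1,\ldots,N\}$ such that
\[
\mu\{i\colon x\notin S_i\}\le\theta\qquad\mbox{for all }x\in X.
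\]
\end{defn}

The property is preserved when we shrink $X$, increase $\theta$, or extend the list.

\begin{obs}\label{obs:size}
If all $S_i$ have fewer than $n/2$ elements, then $H$ is not $\frac12$-covered by $\SSS$.
\end{obs}

\pf For any $\mu$, we have $\sum_{x\in H}\mu\{i\colon x\in S_i\}=\sum_i\mu(i)|S_i|<n/2$. So some $x$ satisfies $\mu\{i\colon x\in S_i\}<\frac12$. \qed

The following lemma separates the covered sets, approximately, from all others. It is essential that the height does not depend on $n$.

\begin{lem}\label{lem:sep}
Let $\SSS$ be a list of $N\le2^L$ sets, and let $0\le\theta\le\frac12$. There is an interval partition $\QQ$ of height at most $k$, with each cell labelled \emph{open} or \emph{closed}, such that
\begin{enumerate}
\item[(i)] the top of every closed cell is $(\theta+\gamma)$-covered by $\SSS$, and
\item[(ii)] no member of an open cell is $\theta$-covered by $\SSS$.
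\end{enumerate}
\end{lem}

\pf Fix a linear order on $H$. We subdivide $2^H$ recursively. A node at depth $s$ of the recursion consists of a sequence $x_1,\ldots,x_s$ of constraints, possibly with repetitions, and an interval $I$ with bottom $\{x_1,\ldots,x_s\}$. At the root, $s=0$ and $I=2^H$. For a node, put
\[
m_i:=|\{u\le s\colon x_u\notin S_i\}|,\qquad
Z:=\sum_{i=1}^N(1-\gamma)^{m_i},\qquad
\mu(i):=\frac{(1-\gamma)^{m_i}}{Z}.
\]
If $s=k$, we make $I$ an open cell. If $s<k$, let
\[
X:=\bigl\{x\in H\colon \mu\{i\colon x\notin S_i\}>\theta+\gamma\bigr\},
\]
and split $I$ as follows, omitting empty parts. The members of $I$ that are disjoint from $X$ form an interval, which becomes a closed cell. For each $x\in X$, the members $G$ of $I$ with $\min(G\cap X)=x$ form the interval
\[
I\cap\bigl[\{x\},\,H\setminus\{y\in X\colon y<x\}\bigr],
\]
which becomes a child node with $x_{s+1}:=x$.

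This yields an interval partition of height at most $k$. The top of a closed cell is disjoint from the set $X$ of its node, so the distribution $\mu$ of that node proves (i).

For (ii), observe that in passing from a node to the child belonging to $x$, the sum $Z$ is multiplied by
\[
1-\gamma\,\mu\{i\colon x\notin S_i\}\le e^{-\gamma(\theta+\gamma)}.
\]
At an open cell we therefore have $Z\le Ne^{-\gamma(\theta+\gamma)k}$. Suppose that a member of this cell is $\theta$-covered, by a distribution $\nu$. This member contains $x_1,\ldots,x_k$, so $\sum_i\nu(i)m_i\le\theta k$, and $m_i\le\theta k$ for some $i$. Since $\ln(1-\gamma)\ge-\gamma-\gamma^2$ for $0\le\gamma\le\frac12$, we get
\[
Z\ge(1-\gamma)^{\theta k}\ge e^{-(\gamma+\gamma^2)\theta k}.
\]
The two estimates together give
\[
\ln N\ge\gamma^2(1-\theta)k\ge\frac{\gamma^2k}{2}=\frac{3L}{4}>L\ln2,
\]
which contradicts $N\le2^L$. \qed

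\subsection{The Adversary}

Consider the following game. A questioner presents subsets of $H$ one at a time, and each must be answered at once by an interval containing it. The questioner divides the questions into \emph{rounds}. A round may have any number of questions, but their union must have fewer than $n/2$ elements.

\begin{prop}\label{prop:game}
For $0\le j\le L$, there is an answering strategy $A_j$ for $2^j$ rounds with the following property. After the last round, it produces an interval partition $\PP$ and a list $\SSS$ of $2^j$ sets, each of size less than $n/2$, such that
\begin{enumerate}
\item[(a)] every answer is a cell of $\PP$,
\item[(b)] $\PP$ has height at most $1+jk$, and
\item[(c)] the top of every answer is $j\gamma$-covered by $\SSS$.
\end{enumerate}
\end{prop}

\pf We use induction on $j$.

The strategy $A_0$ orders the constraints by their first appearance in a question, breaking ties arbitrarily. It answers a nonempty set, whose last element in this order is $x$, by $[\{x\},\{y\colon y\le x\}]$. It answers the empty set by $[\emptyset,\emptyset]$. Later questions only append elements to the order. After the round, it appends all remaining constraints, and lets $\PP$ consist of all intervals of these two forms. The list $\SSS$ has one entry, the union of the questions. This set contains the top of every answer, so (a)--(c) hold.

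Now let $j<L$. During the first $2^j$ rounds, $A_{j+1}$ follows $A_j$. Let $\PP_1$ and $\SSS_1$ be the resulting partition and list, and let $\AAA\subseteq\PP_1$ be the set of answers given so far. At this point we apply Lemma \ref{lem:sep} to $\SSS_1$ with $\theta=j\gamma\le\frac12$, and obtain a partition $\QQ$. By (c), every member of a cell in $\AAA$ is $j\gamma$-covered by $\SSS_1$. Hence, by Lemma \ref{lem:sep}(ii),
\begin{equation}\label{eq:disjoint}
\mbox{the cells in $\AAA$ are disjoint from all open cells of $\QQ$.}
\end{equation}

During the remaining $2^j$ rounds, we run a fresh copy of $A_j$ and pass all questions and round boundaries to it. Given a question $G$, let $I_2$ be the answer of this copy, and let $I_1\in\PP_1$ and $C\in\QQ$ be the cells containing $G$. Then $A_{j+1}$ answers
\[
\begin{array}{ll}
I_1, & \quad\mbox{if } I_1\in\AAA,\\
C\cap I_1, & \quad\mbox{if } I_1\notin\AAA \mbox{ and $C$ is closed},\\
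C\cap I_2, & \quad\mbox{if $C$ is open}.
\end{array}
\]
By (\ref{eq:disjoint}), exactly one of the three cases applies.

At the end, the fresh copy produces a partition $\PP_2$ and a list $\SSS_2$. Let $\SSS$ be the concatenation of $\SSS_1$ and $\SSS_2$. Let $\PP$ consist of
\begin{itemize}
\item the cells in $\AAA$,
\item the nonempty intervals $C\cap I$ with $C\in\QQ$ closed and $I\in\PP_1\setminus\AAA$, and
\item the nonempty intervals $C\cap I$ with $C\in\QQ$ open and $I\in\PP_2$.
\end{itemize}
By (\ref{eq:disjoint}), the intervals of the first two kinds partition the union of the closed cells. Those of the third kind partition the union of the open cells. So $\PP$ is an interval partition, and it contains all answers. Every bottom has at most $(1+jk)+k$ elements. This proves (a) and (b).

For (c), we go through the three kinds of answers. The top of a cell in $\AAA$ is $j\gamma$-covered by $\SSS_1$. The top of an answer $C\cap I_1$ is contained in the top of the closed cell $C$, which is $(j+1)\gamma$-covered by $\SSS_1$. The top of an answer $C\cap I_2$ is contained in the top of $I_2$, which is $j\gamma$-covered by $\SSS_2$. In each case, the top is $(j+1)\gamma$-covered by $\SSS$. \qed

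Note that the list $\SSS$ gains one entry per round, regardless of the number of questions. The conceded sets are never entered into it; they are paid for by the increase of $\theta$. This is why the dimension stays independent of $n$.

\subsection{Completing the Proof}

\begin{pf*}{PROOF of Theorem \ref{thm:det}.}
Let $q:=\lfloor(n-1)/(2m)\rfloor$. Then $q\ge1$ and $qm<n/2$. Moreover, $n\le2m(q+1)\le4mq$.

We run the algorithm against $A_L$. For a call on $G$, we present every $F\subseteq G$ as a question, and if the answer is $[B,T]$, we report $\vi(F)=H\setminus T$. Every $q$ consecutive calls form one round, which is legal because $qm<n/2$.

We stop when the algorithm has made $2^Lq$ calls or has terminated. If it terminates after fewer calls and outputs a set $B^*$ with $|B^*|\le\delta$, we treat $B^*$ as one more call; this is possible since $\delta\le m$. Any remaining rounds are left empty.

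By Proposition \ref{prop:game} and Lemma \ref{lem:partition}, there is a nondegenerate violator space of dimension at most $1+Lk=6L^4+1\le\delta$ that agrees with everything we have reported. As the algorithm is deterministic, it behaves on this space exactly as it did in the game.

Suppose that it terminated after fewer than $2^Lq$ calls. An output with more than $\delta$ elements is not a basis. Otherwise, the cell of the output $B^*$ is one of the answers, so its top is $\frac12$-covered by sets of size less than $n/2$. By Observation \ref{obs:size}, this top is not $H$. Thus $\vi(B^*)\ne\emptyset=\vi(H)$, and the output is again wrong. A correct algorithm therefore makes at least $2^Lq\ge2^Ln/(4m)$ calls. \qed
\end{pf*}

Corollary \ref{cor:det} follows by taking $L=\lfloor((\delta-1)/6)^{1/4}\rfloor$, with $m=\delta$ for (i) and $m=\lfloor(n-1)/2\rfloor$ for (ii).

\section{Violator Spaces Yield LP-type Problems of Logarithmic Dimension}\label{sec:upper}

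Here we prove Theorem \ref{thm:adim}(i). The argument adapts the halving protocol of Yannakakis for the clique versus independent set problem \cite{Yann}. Fix a violator space $(H,\vi)$ of dimension $\delta\ge1$. For an interval $I$, let $a(I)$ be the number of distinct sets $\vi(G)$ with $G\in I$.

\begin{lem}\label{lem:split}
If $I=[B,T]$ and $a(I)\ge2$, then there is an $h\in T\setminus B$ with
\[
a([B\cup\{h\},T])-1\le\Bigl(1-\frac1{2\delta}\Bigr)(a(I)-1).
\]
\end{lem}

\pf Let $U_1,\ldots,U_a$ be the distinct violator sets of the members of $I$. Choose $G_i\in I$ with $\vi(G_i)=U_i$, and a basis $B_i$ of $G_i$. For $i\ne j$, we have $B_i\cap U_j\ne\emptyset$ or $B_j\cap U_i\ne\emptyset$. Otherwise, consistency and locality would give $U_i=\vi(B_i\cup B_j)=U_j$.

Consequently, some $B_i$ meets at least $(a-1)/2$ of the sets $U_j$, and some $h\in B_i$ lies in at least $(a-1)/(2\delta)>0$ of them. We have $h\in G_i\subseteq T$. Also $h\notin B$, since $B$ is disjoint from all $U_j$. By consistency, a set $U_j$ containing $h$ is not the violator set of any member of $[B\cup\{h\},T]$. \qed

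\begin{pf*}{PROOF of Theorem \ref{thm:adim}(i).}
Start with the interval $2^H$. As long as some interval $I=[B,T]$ has $a(I)\ge2$, take $h$ from Lemma \ref{lem:split} and split $I$ into a \emph{left} part $[B,T\setminus\{h\}]$ and a \emph{right} part $[B\cup\{h\},T]$. The leaves of the resulting binary tree form an interval partition, and $\vi$ is constant on each cell.

Every violator set is the violator set of a basis, so
\[
N:=a(2^H)\le\sum_{i=0}^{\delta}\binom ni\le(en/\delta)^{\delta}.
\]
A step to the left does not increase $a$. After $s$ steps to the right, we have $a-1<Ne^{-s/(2\delta)}$. Hence $a=1$ once $s\ge2\delta\ln N$. The size of a bottom equals the number of steps to the right, so the height is at most $\lceil2\delta^2\ln(en/\delta)\rceil$.

Number the leaves from left to right, and let $w(G)$ be the number of the leaf containing $G$. If $F\subseteq G$ lie in different leaves, then $F$ goes left and $G$ goes right at the split that separates them. So $w$ is monotone. For $G$ in a leaf $[B,T]$, it follows that $w(G\cup\{h\})>w(G)$ if and only if $h\notin T$. Sets of equal value thus have the same violators, and $w$ is an LP-type problem. By Lemma \ref{lem:partition}, it is nondegenerate and has the claimed dimension.

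Finally, if $h\in T$, then $\vi(G\cup\{h\})=\vi(G)$, and so $h\notin\vi(G)$. This shows that $\vi(G)\subseteq H\setminus T$, that is, $w$ refines $(H,\vi)$. \qed
\end{pf*}

\section{Grid USO and Other Spaces with Persistent Cycles}\label{sec:cycles}

A refinement can break a single cycle by remembering one extra constraint. We nest cycles in such a way that each level costs the refinement another constraint, while the bases of the violator space itself do not grow.

\subsection{Traps}

\begin{defn}
A nonempty family $\TT\subseteq2^H$ is a \emph{$D$-trap} in $(H,\vi)$ if
\begin{enumerate}
\item[(T1)] $G\in\TT$, $F\subseteq G$ and $\vi(F)=\vi(G)$ imply $F\in\TT$, and
\item[(T2)] every $G\in\TT$ with $|G|\le D$ has a violator $h$ with $G\cup\{h\}\in\TT$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:trap}
If $(H,\vi)$ has a $D$-trap, then $\adim(H,\vi)>D$.
\end{lem}

\pf Suppose that $w$ is a refinement of dimension at most $D$. Choose $G\in\TT$ with $w(G)$ maximum, and let $B$ be a basis of $G$ with respect to $w$. By (\ref{eq:refine}) and (T1), we have $B\in\TT$. By (T2), there is an $h\in\vi(B)$ with $B\cup\{h\}\in\TT$. Since $w$ refines $(H,\vi)$, we get $w(B\cup\{h\})>w(B)=w(G)$, a contradiction. \qed

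A trap also has an algorithmic meaning. Consider a method that repeatedly adds a violator to a working set, and then shrinks this set to at most $D$ constraints without changing its violators. Started in the trap, it runs forever for a suitable choice of the violators, whatever rule it uses for shrinking.

\subsection{Dimension Two}

\begin{pf*}{PROOF of Theorem \ref{thm:adim}(ii).}
Let $H$ be the set of words of length $L$ over $\mathbb Z_4$. To a nonempty $G\subseteq H$ we assign a word $u(G)$ of length at most $L$, digit by digit. Suppose that $u_1\ldots u_{\ell-1}$ has been determined, and let $D_\ell$ be the set of the $\ell$-th digits of those words in $G$ that have this prefix. If $D_\ell$ contains two digits that differ by $2$, we stop. Otherwise, $D_\ell$ is $\{i\}$ or $\{i-1,i\}$ for a unique $i$, and we put $u_\ell:=i$.

Let $\vi(G)$ consist of the words $h$ that deviate from $u=u(G)$ at some position of $u$, and that satisfy $h_\ell\in\{u_\ell+1,u_\ell+2\}$ at the first such position $\ell$. Put $\vi(\emptyset):=H$.

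A word of $G$ that first deviates from $u$ at position $\ell$ has the digit $u_\ell-1$ there, so consistency holds. Now let $\emptyset\ne F\subseteq G$ and $G\cap\vi(F)=\emptyset$. By induction on $\ell$, the procedure for $G$ chooses the same digits as the one for $F$. If the latter stops early, then so does the former, at the same position. Thus
\begin{equation}\label{eq:sameword}
u(G)=u(F),
\end{equation}
which gives locality; the case $F=\emptyset$ is trivial. If $u(G)$ has length $L$, it is a member of $G$, and this member alone produces $u(G)$. If it is shorter, two members of $G$ with prefix $u(G)$ whose next digits differ by $2$ produce it. So the dimension is at most $2$. It equals $2$ because $\vi(H)=\emptyset$, while every set of size at most one has a violator.

We claim that the nonempty sets $G$ for which $u(G)$ has length $L$ form an $L$-trap. Singletons belong to this family, and (T1) follows from (\ref{eq:sameword}). For (T2), let $G$ be in the family with $|G|\le L$. At each position with $|D_\ell|=2$, at least one word of $G$ first deviates from $u(G)$. As $u(G)\in G$, there are at most $L-1$ such positions, and so $D_\ell=\{u_\ell\}$ for some $\ell$. Let $h$ be any word beginning with $u_1\ldots u_{\ell-1}(u_\ell+1)$. Then $h\in\vi(G)$ and $u(G\cup\{h\})=h$. Lemma \ref{lem:trap} finishes the proof. \qed
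\end{pf*}

For $L=1$, the singletons of this space form a cycle of length four. Whether cycles exist in dimension $2$ is the question that closes the arXiv version of \cite{GMRS}. We claim no priority for a single such cycle; cyclic examples are also studied in \v{S}kovro\v{n}'s thesis \cite{Skovron}.

\subsection{Grid USO}

We recall the construction of \cite[Section 5]{GMRS}. Let $H$ be partitioned into $\delta$ \emph{blocks}. A \emph{vertex} contains exactly one element of each block, and two vertices are adjacent if they differ in one block. A set $G\subseteq H$ is \emph{valid} if it meets all blocks; the vertices contained in it then span a subgrid. In a \emph{unique sink orientation} (USO), the subgrid of every valid $G$ has exactly one sink, denoted by $\sink(G)$.

For valid $G$, let $\vi(G)$ be the set of all $h$ such that the edge that exchanges $h$ into $\sink(G)$ is directed away from $\sink(G)$. For other $G$, let $\vi(G)$ be the union of the blocks missed by $G$. It is proved in \cite{GMRS} that this is a violator space of dimension $\delta$, in which $\sink(G)$ is the only basis of a valid set $G$.

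We start from the cyclic orientation of the cube $\{0,1\}^3$ of Stickney and Watson \cite{StW}. It has the source $000$, the sink $111$, and the cycle
\[
100\to110\to010\to011\to001\to101\to100.
\]
The two facets with fixed last coordinate have the unique sinks $010$ and $111$. The other facets are obtained from them by shifting the coordinates cyclically, so every face has a unique sink. Note that every vertex other than $111$ has an outgoing edge to a vertex other than $111$.

\begin{pf*}{PROOF of Theorem \ref{thm:adim}(iii).}
First let $\delta=3$, and let each block be a copy of $\{0,1\}^L$. Consider two adjacent vertices of the grid, and let $\ell$ be the first position at which their two differing words differ. The $\ell$-th digits of the two vertices are the ends of an edge of the cube. We orient the grid edge like this cube edge.

Let $G$ be valid. The first digits that occur in its three blocks span a face of the cube. A vertex in $G$ is a sink of the subgrid if and only if its first digits form the sink of this face, and it is a sink among the vertices in $G$ with these first digits. By induction on $L$, the orientation is a USO.

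The same argument describes $\sink(G)$. Put $G^0:=G$. For $\ell=1,\ldots,L$, let $Q_\ell(G)$ be the face of the cube spanned by the $\ell$-th digits that occur in the three blocks of $G^{\ell-1}$. Let $G^\ell$ consist of those words in $G^{\ell-1}$ whose $\ell$-th digit equals the corresponding coordinate of the sink of $Q_\ell(G)$. Then $G^L=\sink(G)$. Equivalently, $G^\ell$ consists of the words of $G$ that agree in their first $\ell$ digits with the word of $\sink(G)$ in the same block. We claim that
\[
\TT:=\{G\mbox{ valid}\colon 111\notin Q_\ell(G)\mbox{ for }\ell=1,\ldots,L\}
\]
is an $(L+2)$-trap. It contains the vertex formed by the three zero words.

For (T1), let $G\in\TT$, $F\subseteq G$ and $\vi(F)=\vi(G)$. A basis of $F$ is then a basis of $G$, so $F$ contains $\sink(G)$. Hence $F$ is valid and has the same sink, and $Q_\ell(F)\subseteq Q_\ell(G)$ for all $\ell$. Thus $F\in\TT$.

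For (T2), let $G\in\TT$ with $|G|\le L+2$. Whenever $Q_\ell(G)$ has more than one vertex, $G^\ell$ is smaller than $G^{\ell-1}$. Since $|G^L|=3$, this happens at most $L-1$ times. So $Q_\ell(G)=\{v\}$ for some $\ell$, where $v\ne111$. Choose a cube edge $v\to v'$ with $v'\ne111$, and let $b$ be its direction. Let $h$ be the word in block $b$ that agrees with the word of $\sink(G)$ in this block in the first $\ell-1$ digits, has the $\ell$-th digit $v'_b$, and continues with zeros.

The edge that exchanges $h$ into $\sink(G)$ is oriented like $v\to v'$, so $h\in\vi(G)$. The first $\ell-1$ faces of $G\cup\{h\}$ are those of $G$, and the $\ell$-th is $\{v,v'\}$, with sink $v'$. From then on, $h$ is the only remaining word in block $b$. All later faces therefore have coordinate $b$ equal to $0$, and they avoid $111$. Thus $G\cup\{h\}\in\TT$.

For $\delta=3r$, take $r$ disjoint copies of the three blocks, and orient each edge by the rule above within its own copy. Sinks and violators of valid sets are determined separately in each copy. Consider the sets whose part in every copy belongs to $\TT$. This family satisfies (T1) by the same argument. A member with fewer than $r(L+3)$ elements has at most $L+2$ elements in some copy, and there we apply (T2). By Lemma \ref{lem:trap}, the acyclic dimension is at least $r(L+3)=\delta+\frac\delta3\log_2(n/\delta)$. \qed
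\end{pf*}

\section{Conclusions}

For violator spaces, the random choices in Clarkson's algorithms are indispensable: without them, the number of violation tests per constraint rises from $O(\delta)$ to at least $2^{\Omega(\delta^{1/4})}$. The cycles of violator spaces are not an artifact either. In fixed dimension, removing them requires bases of size $\Theta(\log n)$ in the worst case, and this happens for three-dimensional grid USO.

Three questions remain open here. First, our lower bound is linear in $n$ for fixed $\delta$. We do not know whether any deterministic algorithm achieves $f(\delta)n$ violation tests on all violator spaces. Second, we do not know whether Theorem \ref{thm:det} extends to LP-type problems. The union of the closed cells in Lemma \ref{lem:sep} need not be closed under taking subsets, and the spaces built by the adversary need not be acyclic. Third, for growing $\delta$, the largest acyclic dimension lies between $\Omega(\delta\log(n/\delta))$ and $O(\delta^2\log(en/\delta))$, and we do not know the right power of $\delta$.

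\end{document}
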